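# Enforcing system constraints on a hidden label: a characterization via online learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when expectation constraints that involve an unobserved label can be enforced from an i.i.d. labeled sample. We consider constraints that are satisfiable under every distribution and are indexed by a class of test functions. We prove that all such systems can be enforced at a uniform rate if and only if the class is *online* learnable. They all admit a consistent procedure if and only if the class shatters no infinite tree. In particular, there is a strictly feasible system over a class of VC dimension one that can be audited at rate $n^{-1/2}$, yet no procedure enforces it, even in the limit. We also give systems that are auditable at rate $n^{-1/2}$ and whose minimax violation matches the much larger sequential Rademacher complexity up to constants.

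## 1 Introduction

A deployed classifier often has to keep several population averages under control. Chzhen, Hebiri and Taturyan (2025) give a post-processing method for any finite family of such constraints. When a constraint involves a variable that is unavailable at prediction time, such as the label, their guarantee contains the error of an estimator of the conditional cost. That error has no distribution-free rate. It is especially hard to control for structured outputs, which they propose as future work. This raises a more basic question: when can *any* procedure enforce the constraints from labeled data?

Two requirements are natural. The constraints should be satisfiable whatever the distribution. They should also be auditable, meaning that the violation of a fixed classifier can be estimated. These requirements suffice in agnostic learning and in multicalibration.

For general constraints, the available tool is Blackwell's approachability theorem combined with an online learner. It needs a sequential complexity of the constraints to be small, which is much stronger than auditability. Since the data are independent, one might expect this condition to be an artifact of the proof. We show that it is necessary.

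**Contributions.**

- Theorem 1 divides test classes into three kinds: uniform enforcement, consistency without a uniform rate, and no consistency. The lower bounds apply to all procedures and persist under Slater's condition.
- Theorem 2 shows that the online rate can be minimax optimal on i.i.d. data while auditing stays at rate $n^{-1/2}$. Every enforcement rate $n^{-\alpha}$ with $0<\alpha<1/2$ occurs in this way (Corollary 1).
- For binary tests, the characterization of uniform enforcement also holds when the tests see only the prediction (Theorem 3).

**Organization.** Section 2 presents the setup and the characterization. Section 3 proves its lower bounds. Section 4 gives the algorithms, proves Theorem 2 and discusses related works. Section 5 contains two extensions.

**Notation.** We write $[N]=\{1,\dots,N\}$, $(t)_+=\max\{t,0\}$ and $\operatorname{sign}(0)=1$. For a string $\theta$, we set $\theta_{<j}=(\theta_1,\dots,\theta_{j-1})$. The variables $\xi_1,\xi_2,\dots$ are independent uniform signs. The Euclidean norm is $\|\cdot\|$, and $\odot$ is the coordinatewise product. The letters $\kappa$ and $C$ denote positive absolute constants.

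## 2 Problem setup

Let $(X,Y)\sim P$ on $\mathcal X\times\mathcal Y$. The label $Y$ collects everything that is hidden at prediction time. A randomized classifier is a Markov kernel $\pi$ from $\mathcal X$ to a space $\mathcal A$. Its prediction $\hat Y\sim\pi(\cdot\mid X)$ is independent of $Y$ given $X$.

Let $\mathcal U$ be countable and let $\mathcal H\subset[-1,1]^{\mathcal U}$ be a nonempty class of *tests*. We write $\overline{\mathcal H}$ for its closure and $\mathcal W$ for its closed convex hull, both under pointwise convergence. These sets are compact and metrizable.

**Definition 1 (System).** A system over $\mathcal H$ consists of spaces $\mathcal X,\mathcal Y,\mathcal A$ and known measurable maps $b,r,u$ on their product, with values in $[-2,2]$, $[-1,1]$ and $\mathcal U$ respectively. Its costs, constraints and violation are
$$
c_h=b+r\cdot h(u),\qquad \mathcal C_h(\pi)=\mathbb E\,c_h(X,Y,\hat Y),\qquad V_P(\pi)=\sup_{h\in\mathcal H}\big(\mathcal C_h(\pi)\big)_+ .
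$$

The unknown costs of Chzhen et al. (2025) correspond to $\mathbb E[c_h(X,Y,a)\mid X=x]$. The map $w\mapsto\mathcal C_w(\pi)$ is affine and, by dominated convergence, continuous. The supremum may therefore be taken over $\mathcal W$, or over a countable dense subset of $\mathcal H$.

A *procedure* maps $n$ i.i.d. copies of $(X,Y)$ and an independent seed, measurably, to a classifier $\hat\pi_n$. The minimax violation is
$$
\mathfrak V_n=\inf_{\hat\pi_n}\sup_P\mathbb E\,V_P(\hat\pi_n).
$$
A procedure is *consistent* if $\mathbb E V_P(\hat\pi_n)\to0$ for every $P$. We do not ask it to minimize a loss, which only strengthens the lower bounds.

**Assumption 1 (Blackwell's condition).** For every $w\in\mathcal W$ there is a classifier $\pi_w$ such that $\int c_w(x,y,a)\,\pi_w(da\mid x)\le0$ for all $(x,y)$.

We call such systems *admissible*. Lemma 1 below shows that this expresses satisfiability under every distribution.

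### 2.1 Examples of problems

**Parity with prescribed rates.** Let $Y$ contain a sensitive attribute $S$, and let $\rho$ be a law on $\mathcal A$. The costs $\pm\mathbf 1\{S=s\}(\mathbf 1\{a=k\}-\rho_k)$ are admissible, by predicting according to $\rho$.

**Multiaccuracy.** For $y,a\in\{0,1\}$, take $c_h=(y-a)h(x)$. Here $\pi_w$ predicts $\mathbf 1\{w(x)>0\}$.

**Agnostic learning.** For $y,a\in\{\pm1\}$, the cost $c_h=y(h(x)-a)$ asks the classifier to be as accurate as $h$. Here $\pi_w$ predicts with mean $w(x)$.

**Structured prediction from partial annotations.** The prediction is a string or a vector, and each label reveals some coordinates of the truth. All our lower bounds are of this kind.

### 2.2 Feasibility and auditing

**Lemma 1 (Feasibility).** Consider an admissible system and a set $\mathcal W_0$ dense in $\mathcal W$ for the supremum norm. Let $\Pi$ be the set of finite rational mixtures of the $\pi_w$ with $w\in\mathcal W_0$. Then $\inf_{\pi\in\Pi}V_P(\pi)=0$ for every $P$.

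Conversely, if $\mathcal X,\mathcal Y,\mathcal A$ are finite and every $P$ admits a classifier with zero violation, then the system is admissible.

*Proof.* Since $|\mathcal C_w-\mathcal C_{w'}|\le\|w-w'\|_\infty$, we have $\inf_{\pi\in\Pi}\mathcal C_w(\pi)\le0$ for every $w\in\mathcal W$. As $\mathcal W$ is compact, the minimax theorem gives $\inf_{\pi\in\operatorname{conv}\Pi}\max_w\mathcal C_w(\pi)\le0$. The costs are bounded, so rational weights suffice.

For the converse, fix $w$ and $x$. For each law $q$ on $\mathcal Y$, feasibility under $\delta_x\otimes q$ gives a law on $\mathcal A$ under which $c_w$ has nonpositive mean. Von Neumann's theorem gives one law that works for all $y$. ∎

Define the classical and sequential Rademacher complexities
$$
\mathfrak R_n=\sup_{v_1,\dots,v_n}\mathbb E\sup_h\Big|\frac1n\sum_{i=1}^n\xi_ih(v_i)\Big|,\qquad
\mathfrak R^{\rm seq}_n=\sup_{(v_\alpha)}\mathbb E\sup_h\Big|\frac1n\sum_{i=1}^n\xi_ih(v_{\xi_{<i}})\Big|,
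$$
where $(v_\alpha)$ ranges over families in $\mathcal U$ indexed by sign strings.

To audit a fixed $\pi$, draw its predictions on the sample and form the empirical means $\hat{\mathcal C}_h(\pi)$. Symmetrization and contraction give
$$
\mathbb E\sup_h|\hat{\mathcal C}_h(\pi)-\mathcal C_h(\pi)|\le2\mathfrak R_n+2/\sqrt n. \tag{1}
$$
For a VC class, this is $O(n^{-1/2})$.

### 2.3 The characterization

A tree of depth $D\in\mathbb N\cup\{\infty\}$ assigns a pair $(v_\alpha,s_\alpha)\in\mathcal U\times[-1,1]$ to every sign string $\alpha$ of length less than $D$. For $\gamma\in(0,1]$, it is *$\gamma$-shattered* if, for every finite string $\theta$ of length $\ell\le D$, some $h\in\mathcal H$ satisfies
$$
\theta_j\big(h(v_{\theta_{<j}})-s_{\theta_{<j}}\big)\ge\gamma\qquad\text{for all }j\le\ell. \tag{2}
$$
Let $D_\gamma$ be the supremum of the depths of finite $\gamma$-shattered trees. For $\{\pm1\}$-valued tests, it is the Littlestone dimension.

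We use two known facts. First, $D_\gamma<\infty$ for all $\gamma$ if and only if $\mathfrak R_n^{\rm seq}\to0$, and this is equivalent to online learnability (Rakhlin, Sridharan and Tewari, 2015a,b). Second, a binary class of Littlestone dimension $D\ge1$ has $\mathfrak R_n^{\rm seq}\le C\sqrt{D/n}$ (Alon et al., 2021).

**Theorem 1 (Trichotomy).** Every class $\mathcal H$ falls in exactly one of the following cases.

1. *$D_\gamma<\infty$ for all $\gamma$.* Then every admissible system over $\mathcal H$ satisfies $\mathfrak V_n\le4\mathfrak R_n^{\rm seq}+n^{-1/2}\to0$.
2. *$D_\gamma=\infty$ for some $\gamma$, but no infinite tree is shattered at any scale.* Then every admissible system has a consistent procedure, but some admissible system has $\mathfrak V_n\ge\gamma$ for all $n$.
3. *An infinite tree is $\gamma$-shattered for some $\gamma$.* Then there is an admissible system such that, for every procedure, there is a single $P$ with $V_P(\hat\pi_n)\ge\gamma/2$ almost surely for all $n$.

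Moreover, if a tree of finite depth $D$ is $\gamma$-shattered, some admissible system with $2^D$ predictions and $3^D$ labels has $\mathfrak V_n\ge\gamma/4$ whenever $(6/\gamma)^n\le D/2$.

Singletons on $\mathbb N$, thresholds on $\mathbb N$ and thresholds on $\mathbb Q$ fall in cases 1, 2 and 3 respectively. All three classes have VC dimension one.

## 3 Proposed methodology

We turn a shattered tree into a system in which every wrong prediction violates the constraints, while the data cannot identify the right one.

Fix a $\gamma$-shattered tree of depth $D\le\infty$. Let $\mathcal X$ be a single point, $\mathcal A=\{\pm1\}^D$ and $\mathcal Y=\{-1,0,1\}^D$, where $0$ marks a missing digit. The *first visible mistake* of $a$ is
$$
j=j(y,a)=\min\{i:\ y_i=-a_i\}.
$$
Define
$$
c_h(y,a)=y_j\big(h(v_{a_{<j}})-s_{a_{<j}}\big), \tag{3}
$$
with $c_h=0$ if there is no visible mistake. This is a system with $r=y_j$, $b=-y_js_{a_{<j}}$ and $u=v_{a_{<j}}$.

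**Lemma 2 (Admissibility).** The system (3) is admissible.

*Proof.* Given $w\in\mathcal W$, define $a$ recursively by $a_i=\operatorname{sign}(w(v_{a_{<i}})-s_{a_{<i}})$. If $j(y,a)$ exists, then $y_j=-a_j$. Hence $c_w(y,a)=-|w(v_{a_{<j}})-s_{a_{<j}}|\le0$. ∎

Fix $q\in(0,\gamma/3)$. For $\theta\in\{\pm1\}^D$, let $P_\theta$ be the law of $\theta$ after each digit is replaced by $0$ independently with probability $q$.

**Lemma 3 (Wrong predictions are penalized).** For every classifier $\pi$,
$$
V_{P_\theta}(\pi)\ge(\gamma-3q)\big(1-\pi(\{\theta\})\big).
$$

*Proof.* By compactness, some $w\in\overline{\mathcal H}$ satisfies (2) along the whole of $\theta$. If $a=\theta$, there is no visible mistake and the cost is zero.

Otherwise, let $k$ be the first index with $a_k\ne\theta_k$. With probability $1-q$, digit $k$ is observed. In that case $j(Y,a)=k$, $Y_k=\theta_k$ and $a_{<k}=\theta_{<k}$, so $c_w(Y,a)\ge\gamma$ by (2). In all cases $c_w\ge-2$. Therefore
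$$
\mathbb Ec_w(Y,a)\ge(1-q)\gamma-2q\ge\gamma-3q.
$$
The same $w$ works for every $a$, so we can integrate against $\pi$. ∎

**Lemma 4 (Unobserved digits).** If $\theta$ is uniform and the sample is drawn from $P_\theta$, then every procedure satisfies
$$
\mathbb E\,\hat\pi_n(\{\theta\})\le(1-q^n/2)^D,
$$
where the right side is zero for $D=\infty$.

*Proof.* Draw $\hat a\sim\hat\pi_n$. Each digit is missing from all $n$ labels with probability $q^n$, independently of the others. Let $N$ be the number of such digits. Given the sample, the seed and $\hat a$, these digits of $\theta$ are independent and uniform. Thus $\mathbb P(\hat a=\theta)\le\mathbb E2^{-N}=(1-q^n/2)^D$. ∎

*Proof of the lower bounds in Theorem 1.* For finite $D$, Lemmas 3 and 4 give
$$
\mathfrak V_n\ge(\gamma-3q)\big(1-e^{-Dq^n/2}\big). \tag{4}
$$
Taking $q=\gamma/6$ proves the last assertion of the theorem.

In case 2, take $\mathcal X=\mathbb N$ and infinite strings. At feature $x$, use (3) on the first $x$ digits, with a $\gamma$-shattered tree of depth $x$. This system is admissible by Lemma 2. It satisfies (4) for every $D$, by concentrating $X$ at $D$. Let $D\to\infty$ and then $q\to0$.

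In case 3, take $D=\infty$ and $q=\gamma/6$. By Lemma 4 and Fubini's theorem, for almost every $\theta$ we have $\hat\pi_n(\{\theta\})=0$ almost surely for all $n$. Lemma 3 concludes. ∎

**On Slater's condition.** Subtract $\gamma/8$ from the costs. By Lemma 1 with $\mathcal W_0=\mathcal W$, every distribution then admits a classifier whose constraints are all at most $-\gamma/16$. The lower bounds decrease by at most $\gamma/8$. They therefore persist under Slater's condition with a margin that is uniform over distributions.

## 4 Proposed algorithms

The first algorithm is the reduction from approachability to online learning (Blackwell, 1956; Abernethy, Bartlett and Hazan, 2011). We use the minimax learner of Rakhlin et al. (2015a) and include the argument for completeness.

**Lemma 5 (Online reduction).** Every admissible system satisfies $\mathfrak V_n\le4\mathfrak R_n^{\rm seq}+n^{-1/2}$.

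*Proof.* For $z=(\sigma,v)\in\{\pm1\}\times\mathcal U$, put $\ell_w(z)=\sigma w(v)$. Sequential symmetrization (Rakhlin et al., 2015b) gives, for any process $(Z_t)$,
$$
\mathbb E\sup_h\Big|\sum_{t=1}^n\big(\ell_h(Z_t)-\mathbb E_{t-1}\ell_h(Z_t)\big)\Big|\le2n\mathfrak R_n^{\rm seq}, \tag{5}
$$
where $\mathbb E_{t-1}$ conditions on $Z_{<t}$. Define
$$
\Phi_n(z_1,\dots,z_n)=\sup_h\sum_t\ell_h(z_t),\qquad
\Phi_{t-1}(z_{<t})=\min_{w\in\mathcal W}\sup_z\{\Phi_t(z_{<t},z)-\ell_w(z)\},
$$
and let $w_t=w_t(z_{<t})$ be a minimizer. By the minimax theorem,
$$
\Phi_{t-1}=\sup_\nu\Big\{\mathbb E_\nu\Phi_t-\max_w\mathbb E_\nu\ell_w\Big\}
$$
over finitely supported laws $\nu$. Unrolling this identity and using (5) gives $\Phi_0\le2n\mathfrak R_n^{\rm seq}$. By telescoping, every sequence satisfies
$$
\sup_h\sum_t\big(\ell_h(z_t)-\ell_{w_t}(z_t)\big)\le2n\mathfrak R_n^{\rm seq}. \tag{6}
$$

At step $t$, draw $A_t\sim\pi_{w_t}(\cdot\mid X_t)$ and a sign $\sigma_t$ with mean $r(X_t,Y_t,A_t)$. Set $Z_t=(\sigma_t,u(X_t,Y_t,A_t))$. Output $\hat\pi_n=n^{-1}\sum_t\pi_{w_t}$. Since $\mathcal C_{w_t}(\pi_{w_t})\le0$,
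$$
n\,\mathcal C_h(\hat\pi_n)\le\sum_t\mathbb E_{t-1}\big[\ell_h(Z_t)-\ell_{w_t}(Z_t)\big].
$$
Apply (5), (6) and the martingale bound $\mathbb E\big|\sum_t(\ell_{w_t}(Z_t)-\mathbb E_{t-1}\ell_{w_t}(Z_t))\big|\le\sqrt n$. ∎

The second algorithm searches a countable list of classifiers. The list comes from a Cantor–Bendixson argument.

**Lemma 6 (Separability).** If no infinite tree is shattered at any scale, then $\mathcal W$ is separable for the supremum norm.

*Proof.* Suppose that $\overline{\mathcal H}$ is not separable for this norm. For some $\gamma>0$, it then contains an uncountable set $F$ with pairwise distances greater than $2\gamma$. The pointwise topology has a countable base. After deleting countably many points, we may therefore assume that every open set meeting $F$ contains uncountably many of its points.

We construct open sets $O_\alpha$ meeting $F$, starting from the whole space. Given $O_\alpha$, choose $f,f'\in F\cap O_\alpha$ and $v_\alpha$ with $f(v_\alpha)-f'(v_\alpha)>2\gamma$. Let $s_\alpha$ be the midpoint of these two values, and put
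$$
O_{(\alpha,\pm1)}=\{w\in O_\alpha:\ \pm(w(v_\alpha)-s_\alpha)>\gamma\}.
$$
Both sets are open and meet $F\subset\overline{\mathcal H}$, so both meet $\mathcal H$. This gives an infinite shattered tree, a contradiction.

Hence $\overline{\mathcal H}$ has a countable subset $E$ that is dense for the supremum norm. Each $w\in\mathcal W$ is the barycenter of a probability measure on $\overline{\mathcal H}$. The closed $\varepsilon$-balls around $E$ are Borel and cover $\overline{\mathcal H}$. Finitely many of them carry mass at least $1-\varepsilon$. Moving all the mass to their centers changes $w$ by at most $3\varepsilon$. Rational convex combinations of $E$ are therefore dense in $\mathcal W$. ∎

*Proof of the upper bounds in Theorem 1.* Case 1 is Lemma 5. In case 2, Lemmas 1 and 6 give classifiers $\pi^1,\pi^2,\dots$ with $\inf_kV_P(\pi^k)=0$ for every $P$.

Identify $\mathcal U$ with a subset of $\{1,2,\dots\}$, let $m=\lfloor n^{1/5}\rfloor$, and define
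$$
T_m(\pi)=\sup_h\Big(\mathbb Eb+\sum_{v\le m}h(v)\,\mathbb E[r\mathbf 1\{u=v\}]\Big)_++\mathbb P(u>m),
$$
where $b,r,u$ are evaluated at $(X,Y,\hat Y)$. Then $V_P\le T_m\le V_P+2\mathbb P(u>m)$.

The empirical version of $T_m(\pi)$ has expected error at most $(m+3)/\sqrt n$. Let $\hat\pi_n$ minimize it among $\pi^1,\dots,\pi^m$. Then
$$
\mathbb EV_P(\hat\pi_n)\le\min_{k\le m}T_m(\pi^k)+\frac{2m(m+3)}{\sqrt n}.
$$
Since $T_m(\pi^k)\to V_P(\pi^k)$ for each $k$, the right side tends to zero. ∎

The impossibility statements in Theorem 1 need an infinite label set when the class is auditable. This follows from the standard boosting argument behind multicalibration (Hébert-Johnson et al., 2018; Dwork et al., 2021), which we record in our setting.

**Proposition 1 (Few labels).** For an admissible system with $\mathcal X$ countable and $\mathcal Y$ finite, and for all integers $k,T\ge1$,
$$
\mathfrak V_{kT}\le4\mathfrak R_k+4/\sqrt k+5\sqrt{\log|\mathcal Y|/T}.
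$$

*Proof.* Fix $\varepsilon>0$ and start from uniform laws $q_1(\cdot\mid x)$. At round $t$, use Lemma 1 to choose $\pi_t(\cdot\mid x)$ with violation at most $\varepsilon$ under $\delta_x\otimes q_t(\cdot\mid x)$. On a fresh batch of size $k$, choose $h_t$ maximizing $\hat{\mathcal C}_h(\pi_t)$ up to $\varepsilon$.

For each $x$, update $q_t$ by exponential weights with gains $f_t(x,y)=\int c_{h_t}(x,y,a)\,\pi_t(da\mid x)\in[-3,3]$. The usual regret bound gives
$$
\sum_tf_t(x,y)\le T\varepsilon+5\sqrt{T\log|\mathcal Y|}\qquad\text{for all }(x,y).
$$
Integrating against $P$ bounds $\sum_t\mathcal C_{h_t}(\pi_t)$. Also, $\sup_h\mathcal C_h(\pi_t)$ exceeds $\mathcal C_{h_t}(\pi_t)$ by at most $\varepsilon$ plus twice the auditing error of the batch. Output the average of the $\pi_t$, use (1), and let $\varepsilon\to0$. ∎

### 4.1 Optimality of the online reduction

The bound (4) requires a sample size only logarithmic in the depth. We now show that Lemma 5 can be sharp up to a constant, on a system that is easy to audit.

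Let $\psi(z)=z/\sqrt{1+\|z\|^2}$ for $z\in\mathbb R^m$. This smoothed spatial sign is 1-Lipschitz and is the gradient of $\sqrt{1+\|z\|^2}$. Let $\mathcal X$ be a point, let $\mathcal Y=\{-1,0,1\}^m$, and let $\mathcal A$ be the grid of mesh $m^{-2}$ in $[-1,1]^m$. The residual on the observed coordinates is
$$
g(y,a)=\psi\big((a-y)\odot|y|\big).
$$
On $\mathcal U=\mathcal Y\times\mathcal A$, define
$$
h_p(y,a)=\langle g(y,a),\psi(a-p)\rangle,\qquad c_{h_p}=h_p-1/m,\qquad p\in\{\pm1\}^m. \tag{7}
$$
These are calibration constraints for a geometric median with missing entries. The residual should not correlate with the direction from any $p$ to the prediction.

**Theorem 2 (The online rate is attained).** For $m\ge2$, the system (7) is admissible, and for all $n$,
$$
\mathfrak R_n\le7/\sqrt n,\qquad \mathfrak R^{\rm seq}_n\le C\sqrt{\log(mn)/n}.
$$
If $m$ exceeds an absolute constant and $\log m\le n\le\sqrt m$, then
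$$
\kappa\sqrt{\frac{\log m}{n}}\ \le\ \mathfrak V_n\ \le\ 4\mathfrak R_n^{\rm seq}+\frac1{\sqrt n}\ \le\ C\sqrt{\frac{\log m}{n}}.
$$

*Proof.* **Part I: admissibility.** Let $w=\sum_p\lambda_ph_p$ be a convex combination. The function $z\mapsto\sum_p\lambda_p\sqrt{1+\|z-p\|^2}$ has a global minimizer $z$ in the cube, because projecting onto the cube does not increase any of these distances. Thus $\sum_p\lambda_p\psi(z-p)=0$. Choose $a\in\mathcal A$ with $\|a-z\|\le1/m$. Then $|w(y,a)|\le1/m$ for every $y$.

**Part II: complexities.** Let $(G_0,G)$ be standard Gaussian in $\mathbb R\times\mathbb R^m$. Rotation invariance gives
$$
\psi(z)=\sqrt{\pi/2}\;\mathbb E\big[G\operatorname{sign}(G_0+\langle G,z\rangle)\big].
$$
Each test is therefore an average of weighted thresholds:
$$
h_p(y,a)=\sqrt{\pi/2}\;\mathbb E\big[\langle G,g(y,a)\rangle\operatorname{sign}\big(G_0+\langle G,a\rangle-\langle G,p\rangle\big)\big]. \tag{8}
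$$

Fix points $(y_i,a_i)_{i\le n}$ and put $\beta_i=\langle G,g(y_i,a_i)\rangle$, so that $\mathbb E\beta_i^2\le1$. Condition on $(G_0,G)$ and sort the points by $\langle G,a_i\rangle$. For each threshold, the signed sum equals $M_n-2M_k$ for some $k$, where $M_k=\sum_{i\le k}\xi_i\beta_i$. Doob's inequality gives $\mathbb E_\xi\max_k|M_n-2M_k|\le5\|\beta\|$. Averaging in (8) yields $n\mathfrak R_n\le5\sqrt{\pi n/2}\le7\sqrt n$.

Now let $(y_i,a_i)$ depend on $\xi_{<i}$. We still have $\mathbb E\beta_i^2\le1$. Integrating out $G_0$ replaces the sign by a 1-Lipschitz function $\varphi$ with $|\varphi|\le1$. For fixed $G$, we must bound
$$
\mathbb E_\xi\sup_{|t|\le\|G\|_1}\Big|\sum_i\xi_i\beta_i\,\varphi(\langle G,a_i\rangle-t)\Big|.
$$
Restrict $t$ to a grid of mesh at most $n^{-1/2}$, with $N\le2\|G\|_1\sqrt n+2$ points. This costs at most $n^{-1/2}\sum_i|\beta_i|$.

For $\eta>0$ and predictable $d_i$ with $|d_i|\le|\beta_i|$, we have $\mathbb E_\xi\exp(\eta\sum_i\xi_id_i-\eta^2\|\beta\|^2/2)\le1$. The expected maximum over the grid is thus at most $\log(2N)/\eta+\eta\,\mathbb E_\xi\|\beta\|^2/2$. Averaging over $G$, using $\mathbb E\|G\|_1\le m$ and optimizing $\eta$, we obtain
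$$
n\mathfrak R_n^{\rm seq}\le\sqrt{\pi/2}\,\Big(\sqrt{2n\log(4m\sqrt n+4)}+\sqrt n\Big).
$$
With Lemma 5, this proves the upper bounds.

**Part III: lower bound.** Put $\tau=(\log m)/(8n)\le1/8$. Draw $\theta$ uniformly from $\{\pm1\}^m$. Let each coordinate $Y_i$ independently equal $\theta_i$ with probability $\tau$, and $0$ otherwise.

Draw $\hat a\sim\hat\pi_n$. Let $B$ count the coordinates that are never observed and satisfy $\theta_i\ne\operatorname{sign}(\hat a_i)$. Then $B$ is binomial with mean
$$
m(1-\tau)^n/2\ge me^{-2\tau n}/2=m^{3/4}/2.
$$
For large $m$, Chebyshev's inequality gives
$$
\mathbb P\Big(\#\{i:|\hat a_i-\theta_i|\ge1\}\ge m^{3/4}/4\Big)\ge1/2. \tag{9}
$$

Fix $a\in\mathcal A$ and put $\Delta=a-\theta$. For a fresh label $Y$, let $T=\sum_i|Y_i|\Delta_i^2$. Then
$$
h_\theta(Y,a)=\frac{T}{\sqrt{(1+T)(1+\|\Delta\|^2)}}\ge0.
$$
Suppose that $a$ has the property in (9). Since $n\le\sqrt m$, we have $\mathbb ET=\tau\|\Delta\|^2\ge32$ for large $m$. Also $\operatorname{Var}T\le4\,\mathbb ET$, because $|\Delta_i|\le2$. Hence $T\ge\mathbb ET/2$ with probability at least $1/2$. On that event,
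$$
h_\theta(Y,a)\ge\frac{\sqrt T}{2\|\Delta\|}\ge\sqrt{\tau/8}.
$$
It follows that $\mathbb Eh_\theta(Y,a)\ge\sqrt\tau/6$. Together with (9) and the nonnegativity of $h_\theta(Y,a)$, this gives
$$
\mathfrak V_n\ge\sqrt\tau/12-1/m\ge\kappa\sqrt{\log(m)/n}.\qquad∎
$$

**Corollary 1 (All polynomial rates occur).** For every $\alpha\in(0,1/2)$ there is a single admissible system with $\mathfrak R_n=O(n^{-1/2})$ and $\mathfrak V_n=\Theta(n^{-\alpha})$.

*Proof.* For $k$ above a large constant, let the feature $x=k$ select the system (7) with $m_k=\lfloor\exp(2^k)\rfloor$. Scale its tests and costs by $2^{-k\alpha}$. Encode labels and predictions by integers, through fixed surjections onto the finite spaces of each component. Take the disjoint union of the test domains, and extend every test by zero.

On component $k$, each $w\in\mathcal W$ is a convex combination of its tests and zero. Part I therefore gives admissibility. By subadditivity, $\mathfrak R_n\le7n^{-1/2}\sum_k2^{-k\alpha}$ and
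$$
\mathfrak R_n^{\rm seq}\le\sum_k2^{-k\alpha}\min\Big\{1,\,C\sqrt{(2^k+\log n)/n}\Big\}=O(n^{-\alpha}).
$$
Lemma 5 gives the upper bound. For large $n$, concentrate $X$ at the $k$ with $2^k\le n<2^{k+1}$. Theorem 2 then gives $\mathfrak V_n\ge\kappa2^{-k\alpha}/2$. ∎

### 4.2 Related works

**Comparison to post-processing guarantees.** Chzhen et al. (2025) bound the violation by an optimization error plus the estimation error of the conditional costs. For group fairness, Xian and Zhao (2024) use a multicalibration error in place of the latter. Hou and Zhang (2024) obtain distribution-free control for specific fairness criteria. Zhang, Roth and Zhang (2024) treat general calibration constraints through uniform convergence and a potential function. Theorem 1 shows that satisfiability and auditability alone cannot support a general guarantee. Some further structure, such as the finite label set in Proposition 1, is needed.

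**Comparison to online-to-batch results.** Hu, Tian and Yang (2026) and Okoroafor (2026) derive statistical guarantees for omniprediction and multicalibration from online algorithms. Lemma 5 belongs to this line of work and is not new. Our contribution is the converse, which to our knowledge has not appeared before.

**Comparison to other lower bounds.** Littlestone dimension characterizes private learning (Alon et al., 2019; Bun, Livni and Moran, 2020), where the learner is restricted. Our procedures are unrestricted. In adaptive data analysis (Hardt and Ullman, 2014; Steinke and Ullman, 2015), an analyst chooses the queries interactively. Here every cost function is known in advance.

We borrow infinite Littlestone trees from Bousquet et al. (2021), where they separate exponential from slower learning rates. The Gaussian identity behind (8) is standard in one-bit sensing (Plan and Vershynin, 2013).

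## 5 Flexibility of the approach: two extensions

**Tests that see only the prediction.** In (3), the label selects the point at which the test is evaluated. Calibration constraints usually have the more restrictive form $\mathbb E[r(Y,\hat Y)\,h(u(\hat Y))]\le0$. The obstruction remains in this form.

Say that a binary class *contains $N$ thresholds* if there are points $v_0,\dots,v_N$ and tests $h_1,\dots,h_N$ such that $h_t(v_e)=1$ exactly when $e\ge t$. A class of infinite Littlestone dimension contains $N$ thresholds for every $N$. This result of Shelah and Hodges is proved in Alon et al. (2019).

**Theorem 3.** Let $\mathcal H\subset\{\pm1\}^{\mathcal U}$ contain $N=2^D$ thresholds, with $D\ge1$. There is an admissible system of the restrictive form, with $2N$ predictions, that has the following properties.

1. Every $P$ admits a classifier for which all constraints equal zero.
2. $\mathfrak V_n\ge1/4$ whenever $4^n\le D/2$.
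3. For each $\delta\in(0,1)$, some procedure has violation at most $2\sqrt{2\log(2(D+2)/\delta)/n}$ with probability at least $1-\delta$, under every $P$.

At a small constant accuracy, this system has sample complexity $\Theta(\log\log|\mathcal A|)$. Moreover, for a binary class, admissible systems of the restrictive form share a vanishing rate if and only if the Littlestone dimension is finite.

*Proof.* Identify $\{\pm1\}^D$ with $[N]$ in lexicographic order. For $y\in\{-1,0,1\}^D$, let $s(y,k)$ be the digit of $k$ at its first visible mistake, or zero if there is none. Predictions are pairs $(k,e)$ with $e\in\{k-1,k\}$, and
$$
c_h(y,(k,e))=s(y,k)\,h(v_e).
$$

Put $\bar s(k)=\mathbb Es(Y,k)$. Since $s(y,1)\le0\le s(y,N)$, some $k$ satisfies $\bar s(k)\le0\le\bar s(k+1)$. A suitable mixture of $(k,k)$ and $(k+1,k)$ makes every constraint zero. This proves the first claim, and admissibility follows from Lemma 1.

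Under $P_\theta$ with $q=1/4$, we have $\bar s(k)\ge1/2$ for $k>\theta$ and $\bar s(k)\le-1/2$ for $k<\theta$. In both cases $h_\theta(v_e)$ has the same sign as $\bar s(k)$. Hence $V_{P_\theta}(\pi)\ge\pi(k\ne\theta)/2$, and Lemma 4 gives the second claim.

For the third, set $\eta=\sqrt{2\log(2(D+2)/\delta)/n}$. Bisection on the signs of $\bar s$ visits at most $D+2$ deterministic points, including the endpoints. By Hoeffding's inequality, with probability at least $1-\delta$ the empirical means $\hat s$ are $\eta$-accurate at all of them.

Run bisection with $\hat s$, and stop with output $(k,k)$ as soon as $|\hat s(k)|\le\eta$. On the event above, the run follows the deterministic path until it stops, and an early output has violation at most $2\eta$. Otherwise it reaches an adjacent pair. Mixing that pair to cancel $\hat s$ gives violation at most $\eta$.

The final equivalence follows from the second claim and Lemma 5. ∎

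**Making gradients small.** The black box in Chzhen et al. (2025) seeks an approximately stationary point of a smooth convex expectation. Foster et al. (2019) show that a logarithmic factor is necessary for this task with a stochastic first-order oracle. When the sampled functions are revealed in full, their lower bound has no such factor. Areces, Duchi and Sommers (2026) study the nonsmooth version. Our construction shows that a logarithm is needed even with full access.

**Proposition 2.** Let $f(\lambda,y)=\sqrt{1+\|(\lambda-y)\odot|y|\|^2}$, which is convex, 1-Lipschitz and 1-smooth in $\lambda\in\mathbb R^m$. Let $m$ be large and $\log m\le n\le\sqrt m$. For every estimator $\hat\lambda$ based on $n$ samples, there is a law of $Y$ such that $F=\mathbb Ef(\cdot,Y)$ has a minimizer of norm $\sqrt m$ and
$$
\mathbb E\|\nabla F(\hat\lambda)\|\ge\kappa\sqrt{\log(m)/n}.
$$

*Proof.* Use the distributions of Part III, under which $\theta$ minimizes $F$. Inequality (9) holds for $\hat\lambda$ by the same argument. Fix $\lambda$ with the property in (9), and put $\Delta=\lambda-\theta$. By continuity, some $\rho\ge1$ satisfies
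$$
\tau\sum_i\min\{\Delta_i^2/\rho,1\}=1/4.
$$
With $T$ as before, $\mathbb P(T\ge\rho)\le\mathbb E\min\{T/\rho,1\}\le1/4$. Let $T_{-i}\le T$ omit the $i$-th term. Then
$$
|\partial_iF(\lambda)|=\tau|\Delta_i|\;\mathbb E(1+\Delta_i^2+T_{-i})^{-1/2}\ge\frac{3\tau|\Delta_i|}{4\sqrt{\Delta_i^2+2\rho}}.
$$
Since $t/(t+2\rho)\ge\min\{t/\rho,1\}/3$ for $t\ge0$, summing the squares gives $\|\nabla F(\lambda)\|^2\ge3\tau/64$. The result follows from (9). ∎

## 6 Conclusion

For constraints on a hidden label, being satisfiable and auditable does not imply being enforceable. Over a given test class, uniform enforcement of all admissible systems is equivalent to online learnability. Consistency is equivalent to the absence of infinite shattered trees. The online rate can be optimal even for independent data.

The characterization concerns the hardest system over a class, and particular systems can be much easier. Two quantitative questions remain open. For a binary class of Littlestone dimension $D$, our bounds place the sample size at constant accuracy between $\log D$ and $D$. For $M$ constraints with $\mathfrak R_n=O(n^{-1/2})$, they place its worst case between $\log\log M$ and $\log M$.
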